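# Incremental Revision of Automata and Deterministic Monadic Horn Theories with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's IA-EBL algorithm specializes an overgeneral theory incrementally, with a mistake bound that is logarithmic in the size of that theory. It cannot supply a missing clause, and it must list every explanation of each example. This article describes an algorithm called IA-REV that handles arbitrary additions, deletions and replacements of clauses in deterministic monadic Horn theories, a recursive class that includes deterministic finite automata. Only the goal predicate is observed, and the learner may ask membership queries after a mistake. Suppose that the initial theory has $n$ predicates, that $d$ clauses are wrong or missing, and that examples have size at most $L$. Then IA-REV runs in polynomial time, and its mistakes and queries are bounded by a polynomial in $d$, $L$ and $\log n$. Its hypotheses are weighted votes, but a pac-learning variant outputs an ordinary theory, assembled from edited copies of the initial one. Under a standard cryptographic assumption, no such bound is possible if theories may contain even one choice between two clauses.

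**Keywords.** theory revision, incremental learning, mistake bounds, membership queries, finite automata, diagnosis

## 1. Introduction

Cohen (1994) showed that a learner can use a large, imperfect theory while paying very little for its size. His algorithm, IA-EBL, corrects an overgeneral Horn theory one example at a time, and its mistake bound depends on that theory only through the logarithm of the number of clauses. He studied specialization partly as a step toward *theory revision*, in which the initial theory may be wrong in any direction.

The corresponding goal for revision is that a theory with a few errors should be correctable in polynomial time, from an amount of data that depends on the number of errors and hardly at all on the size of the theory. This has been achieved, using queries, for several classes of propositional formulas. Recursive theories with unobserved predicates are harder, because one wrong clause makes everything below it in an explanation unreliable. Even for finite automata, whose revision Goldsmith et al. (2005) list among the open problems of the area, we know of no polynomial-time algorithm whose cost is polylogarithmic in the number of states.

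This article describes such an algorithm, called IA-REV. It applies to deterministic monadic Horn theories, which are the same as deterministic top-down tree automata. It uses membership queries about the goal predicate only. Its mistakes and queries are polynomial in the number of errors, the size of the examples, and the logarithm of the size of the theory. When the first two quantities are polylogarithmic in the size of the theory, this is a superpolynomial improvement over learning the target afresh.

We analyze IA-REV in the mistake-bound model, where it predicts by a weighted vote, as IA-EBL does. We then show that on random examples the vote can be replaced by a logical theory. Finally, we show that under a cryptographic assumption the queries, the determinism, and a polynomial dependence on example size are all needed.

## 2. Background

### 2.1. Description of IA-EBL

IA-EBL is given an initial theory $T_0$. Its target is a set of rules, each obtained by generalizing a proof in $T_0$. The algorithm gives every possible rule a weight, and classifies an example by summing the weights of the rules that explain it. After a mistake those weights are doubled or set to zero, as in WINNOW1 (Littlestone, 1988). If the target rules have total size $t$, it makes at most $3t\log_2(|T_0|+1)+2$ mistakes.

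One of Cohen's applications is to predict the behavior of a circuit with an unknown fault. He observes that the learner can predict well without ever settling on a consistent diagnosis. We will exploit the same freedom.

### 2.2. Discussion of IA-EBL

The circuit application assumes a single fault, which keeps the explanations few enough to list. With $d$ faults, the number of diagnoses is exponential in $d$.

Revision meets the same obstacle. For the theories defined below, over a fixed set of function symbols, there are $(n+d)^{O(d)}$ ways to change $d$ clauses of a theory with $n$ predicates. A majority vote among the surviving revisions makes only $O(d\log(n+d))$ mistakes, but evaluating that vote directly takes exponential time. The difficulty is therefore computational.

## 3. A formal model of incremental revision

An *example* is a ground term, viewed as a tree, and $|z|$ is the number of nodes of the term $z$. A *theory* consists of a goal predicate and finitely many clauses of the form

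$$p(f(X_1,\ldots,X_k))\leftarrow p_1(X_1)\wedge\cdots\wedge p_k(X_k),$$

where $k\ge 0$ and the variables are distinct. The pair $(p,f)$ is the *site* of the clause. A theory is *deterministic* if it has at most one clause at each site. Recursion is unrestricted. These are the regular unary logic programs of Yardeni and Shapiro (1991). When there is one constant and all other symbols are unary, terms are strings and the theories are deterministic finite automata.

The *run* of a deterministic theory $T$ from $p$ on $z$ labels nodes of $z$ from the top down. The root is labeled $p$. A node with label $q$ and symbol $f$ has site $(q,f)$. If $T$ has a clause at that site, the children of the node are labeled with the predicates in its body. Otherwise the run is *stuck* at the node. Thus $T\vdash p(z)$ exactly when the run is nowhere stuck.

The learner knows a deterministic initial theory $T_0$. The target $T_*$ is an unknown deterministic theory, and a term is *positive* if $T_*$ proves its goal predicate of that term. A site is *changed* if the two theories have different clauses there, or if only one has a clause there. We assume that at most $d$ sites are changed, where $d\ge1$. The target may introduce new predicates, whose clauses count toward $d$.

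Let $Q$ consist of the predicates of $T_0$ and one spare predicate that does not occur in $T_0$. From now on, $n=|Q|$.

Each trial has three steps.

1. The learner receives an example with at most $L$ nodes and predicts its class, without asking any questions.
2. The learner is told the correct class.
3. If the prediction was wrong, the learner may ask *membership queries*, each of which asks whether some term is positive.

The examples may be chosen by an adversary. The learner never sees a proof and cannot ask directly about an intermediate predicate.

## 4. An incremental revision algorithm

A run of the target follows $T_0$ until it meets a changed site. It then restarts from the predicates in the body of the new clause, and follows $T_0$ again. IA-REV tries to gain access to these restart predicates and to learn each one in terms of the others.

The algorithm has a parameter $\eta$, which is $1/2$ except in section 5.2. Define

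$$B=\left\lceil \frac{2}{\eta}\left(2d^2L^2+\ln n\right)\right\rceil,\qquad K=1+(d+1)BL,\qquad M=2(d+1)K^2 .$$

### 4.1. Probes and hubs

A *probe* is a positive term in which one subterm has been replaced by a hole. The bare hole $\square$ also counts as a probe. For a probe $c$, let $c(z)\in\{0,1\}$ be the class of the term obtained by filling the hole with $z$. This value costs one query.

Let $\mathrm{pred}(c)$ be the label that the target's run from its goal gives to the position of the hole. That label depends only on the symbols above the hole, and the run is not stuck outside the hole. Hence

$$c(z)=1\quad\text{if and only if}\quad T_*\vdash \mathrm{pred}(c)(z). \tag{1}$$

A probe therefore lets the learner test a hidden predicate, although the learner does not know which one.

If $s$ is a probe, $s(y)=1$, and $u$ is a node of $y$, let $s\langle y,u\rangle$ be the probe obtained by filling $s$ with $y$ and then making a hole at $u$. Its predicate is the label of $u$ in the run of $T_*$ from $\mathrm{pred}(s)$ on $y$.

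IA-REV keeps an ordered set $H$ of probes, called *hubs*. Initially $H=\{\square\}$. A *stage* is a period during which $H$ does not change. For each hub $s$, the algorithm keeps the following data, which are initialized at the start of every stage.

- A list of terms called *lessons*, initially empty. A lesson $y$ is *positive* if $s(y)=1$.
- A set $P_s$ of probes. It consists of $H$ and all probes $s\langle y,u\rangle$ in which $y$ is a positive lesson.
- A set $Z_s$ of test terms, initially empty, with the values $c(z)$ for $c\in P_s$ and $z\in Z_s$. The values for $c$ form its *row*.

A probe $c\in P_s$ *matches* if its row equals the row of some hub, and $\mathrm{match}(c)$ is then the first such hub. A node $u$ of a positive lesson $y$ is *covered* if $s\langle y,u'\rangle$ matches for every child $u'$ of $u$. In particular, leaves are covered. These notions always refer to the current table of $s$.

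### 4.2. Experts

Each hub $s$ also has one *expert* for each $v\in Q$, which acts on the guess that $\mathrm{pred}(s)=v$. At the start of a stage the expert has weight 1 and an empty set $U$ of *suspect* sites.

A suspect may have one *witness*. This is a pair $(y,u)$ such that $y$ is a positive lesson of $s$, and the node $u$ has that site in the run of $T_0$ from $v$ on $y$.

The expert's *draft* is the theory obtained from $T_0$ as follows.

- At a suspect with no witness, the draft has no clause.
- At a suspect $(p,f)$ whose witness $(y,u)$ is covered, the draft has the clause
$$p(f(X_1,\ldots,X_k))\leftarrow h_1(X_1)\wedge\cdots\wedge h_k(X_k),$$
where $u_i$ is the $i$th child of $u$ and $h_i=\mathrm{match}(s\langle y,u_i\rangle)$.
- At every other site, the draft agrees with $T_0$.

Hubs play the role of operational predicates, so a run of the draft stops at any node labeled by a hub. Wherever the draft's run from $v$ assigns a label in $Q$, the run of $T_0$ from $v$ assigns the same label.

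Suppose that truth values are given for the hubs on the proper subterms of $z$. The expert's *verdict* on $z$ is 1 if the draft's run from $v$ is nowhere stuck and every hub label is true of its subterm. Otherwise the verdict is 0. The *informed verdict* is the one obtained from the true values $h(z')$.

### 4.3. Prediction and update

Table 1 shows the main loop, and table 2 shows the update procedure.

*Table 1.* The IA-REV learning algorithm.

> **Predict.** Given $x$, process its subterms $z$ in order of increasing size. For each hub $s$, compute the verdicts of its experts on $z$, taking the value of a hub $h$ on a proper subterm $z'$ to be $g_h(z')$. Set $g_s(z)=1$ if the experts with verdict 1 hold at least half the weight at $s$, and set $g_s(z)=0$ otherwise. Predict $g_\square(x)$.
>
> **After a mistake.** Ask for $h(z)$ for every hub $h$ and every subterm $z$ of $x$. Choose a smallest subterm $z$ such that $g_s(z)\ne s(z)$ for some hub $s$, and call UPDATE$(s,z)$.

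*Table 2.* The procedure UPDATE$(s,z)$.

> 1. Ask for $c(z')$ for every $c\in P_s$ and every subterm $z'$ of $z$. If some matching probe $c$ has $c(z')\ne\mathrm{match}(c)(z')$, add one such $z'$ to $Z_s$ and return.
> 2. Append $z$ to the lessons of $s$. If $s(z)=1$, add the probes $s\langle z,u\rangle$ to $P_s$ and ask for their rows.
> 3. For each expert $v$ of $s$ whose informed verdict on $z$ differs from $s(z)$, halve its weight and do one of the following.
>
>    (a) Suppose that $s(z)=1$ and that the draft's run on $z$ has a node $u$ with two properties: its site is a suspect with no witness, and every proper ancestor of $u$ with a suspect site is uncovered. Choose one such $u$, and make $(z,u)$ the witness of its site.
>
>    (b) Otherwise, let $R$ be the set of sites in the run of $T_0$ from $v$ on $z$. Add $R$ to $U$. For each witness $(y,u)$ of a site in $R$, also add the sites of the proper ancestors of $u$ in the run of $T_0$ from $v$ on $y$. Then discard all of this expert's witnesses.
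> 4. If $s$ now has $B$ lessons, replace $H$ by $P_s$ and begin a new stage.

Step 3 asks no queries. The $n$ experts may suspect entirely different clauses, but they all work from the same table. This is what keeps the number of queries from growing in proportion to $n$.

The condition in step 3(a) also needs some motivation. A witness can be trusted if no changed site lies above it. Once the hubs are adequate, the topmost changed site on a path of a positive lesson is always at a covered node. However, many innocent nodes may be covered too, so an expert cannot afford to wait for a path with no covered node. It asks only that the *suspects* on the path be uncovered. A witness is then either trustworthy or lies below a changed site that is not yet suspected. In the second case, step 3(b) will find that site if the witness does harm.

## 5. Results

### 5.1. The mistake bound

The following theorem is our main result.

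**Theorem 1.** *Let $T_0$ and $T_*$ be deterministic theories that differ at no more than $d$ sites. On any sequence of examples with at most $L$ nodes each, IA-REV with $\eta=1/2$ makes at most $2(d+1)K^2$ mistakes and asks at most $3KL$ membership queries after each mistake, where*

$$K=O(d^3L^3+dL\log n).$$

*Each trial takes time polynomial in $d$, $L$ and the size of $T_0$.*

**Proof.** Say that a call UPDATE$(s,z)$ is *legal* if $|z|\le L$ and the experts of $s$ with a wrong informed verdict on $z$ hold at least a fraction $\eta$ of the weight at $s$. The three lemmas below hold for any $\eta\in(0,1/2]$ and any sequence of legal calls.

Say that a site is *resolved* if $T_*$ has a clause there and every predicate in its body equals $\mathrm{pred}(h)$ for some hub $h$. Since $H$ only grows, a resolved site remains resolved.

Fix a stage and a hub $s$, and let $v=\mathrm{pred}(s)$. We may assume that $v\in Q$. Indeed, if $v$ does not occur in $T_0$, we can exchange its name with that of the spare predicate without affecting the target concept or the number of changed sites. Consider the condition

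> $(\ast)$ Every changed site in the run of $T_*$ from $v$ on a positive lesson of $s$ is resolved.

**Lemma 1.** *As long as $(\ast)$ holds, the weight of expert $v$ of $s$ is halved at most $2d^2L^2$ times.*

**Proof.** All runs in this proof start from $v$. By (1), probes with the same predicate have the same row, whatever the tests are. Together with $(\ast)$, this gives the following fact.

> $(\dagger)$ If a node of a positive lesson has a changed site in the run of $T_*$, then that node is always covered.

We claim that each execution of step 3(b) for this expert adds a changed site that was not already in $U$. Suppose that some execution, on the term $z$, does not. Then every changed site in $R$ is already a suspect, and so is every changed site above a witness of a site in $R$. In what follows, suspects and witnesses are those in force just before this execution.

*The witnesses are trustworthy.* Let $(y,u)$ be the witness of a site $(p,f)\in R$. Suppose that some proper ancestor of $u$ has a changed site in the run of $T_0$ on $y$, and let $u'$ be the topmost one. The runs of $T_0$ and $T_*$ agree on the path down to $u'$, so $u'$ is always covered, by $(\dagger)$. Its site is a suspect, by supposition. It was also a suspect when the witness was chosen, because witnesses are discarded whenever $U$ changes. This contradicts the condition in step 3(a).

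Hence no such ancestor exists, and the run of $T_*$ on $y$ labels $u$ with $p$. Since $y$ is a positive lesson, $T_*$ has a clause at $(p,f)$. Its body predicates are $\mathrm{pred}(c_1),\ldots,\mathrm{pred}(c_k)$, where $c_i=s\langle y,u_i\rangle$.

*The draft is right except at suspects with no witness.* Every other site in $R$ is of one of three kinds.

- It is not a suspect. Then it is unchanged, by supposition, and the draft agrees with $T_*$ there.
- It has an uncovered witness. We have just seen that the witness has this same site in the run of $T_*$. By $(\dagger)$ the site is unchanged, and again the draft agrees with $T_*$.
- It has a covered witness. Step 1 did not return, so $\mathrm{match}(c_i)(z')=c_i(z')$ for every subterm $z'$ of $z$. By (1), on these subterms each hub in the draft's clause has the same truth value as the corresponding predicate in the target's clause.

By induction from the root, every node of $z$ that the draft labels with a predicate in $Q$ has the same label in the run of $T_*$. Moreover, if the draft's run met no suspect without a witness, the informed verdict would equal $s(z)$. The informed verdict is wrong, so the run does meet such a suspect, at some node $u$. The verdict is therefore 0, and $s(z)=1$.

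*Step 3(a) applies.* Let $u'$ be a proper ancestor of $u$ whose site is a suspect. The draft's run continues below $u'$ with labels in $Q$, so this site has an uncovered witness $(y,w)$. In the runs of $T_*$, the node $u'$ of $z$ and the node $w$ of $y$ have the same site. Corresponding children of these nodes thus have the same labels, and their probes have the same rows. Since $w$ is uncovered, so is $u'$.

The algorithm would therefore have executed step 3(a). This contradiction proves the claim.

It follows that step 3(b) is executed at most $d$ times. Each execution adds at most $L+L(L-1)=L^2$ suspects. Step 3(a) cannot occur before the first execution. After the $j$th, and before any later one, it occurs at most $jL^2$ times, since each occurrence gives a witness to a suspect that had none. The weight is thus halved at most

$$d+\sum_{j=1}^{d}jL^2\le 2d^2L^2$$

times. ∎

**Lemma 2.** *There are at most $d+1$ stages.*

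**Proof.** Suppose that a stage ends because $s$ has $B$ lessons. The total weight at $s$ starts at $n$, and each lesson multiplies it by at most $1-\eta/2$. At the end it is at most

$$n\exp(-\eta B/2)\le\exp(-2d^2L^2)<2^{-2d^2L^2}.$$

By Lemma 1, condition $(\ast)$ must have failed. So in the run of $T_*$ from $\mathrm{pred}(s)$ on some positive lesson $y$, some node has a changed, unresolved site.

The probes at the children of that node belong to $P_s$. Their predicates are exactly the body predicates of the target's clause at that site. Replacing $H$ by $P_s$ therefore resolves the site, and this can happen at most $d$ times. ∎

**Lemma 3.** *At all times $|H|$, $|P_s|$ and $|Z_s|$ are at most $K$. There are at most $M$ calls to UPDATE, and each asks at most $2KL$ queries.*

**Proof.** Within a stage, $P_s$ gains at most $BL$ probes. By Lemma 2, $|H|\le|P_s|\le 1+(d+1)BL=K$.

A call that returns in step 1 separates two probes of $P_s$ that had equal rows. The number of distinct rows never decreases within a stage, so this happens fewer than $K$ times for each hub in each stage. In particular, $|Z_s|<K$. Every other call adds a lesson, which happens at most $B\le K$ times for each hub in each stage.

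There are thus at most $2K$ calls for each of at most $K$ hubs, in each of at most $d+1$ stages. Steps 1 and 2 each ask at most $KL$ queries. ∎

Now consider a mistake on $x$. Since $g_\square(x)\ne\square(x)$, the pair $(s,z)$ sought in table 1 exists, and finding it takes at most $KL$ queries. By the minimality of $z$, we have $g_h(z')=h(z')$ for all hubs $h$ and all proper subterms $z'$ of $z$. The verdicts that produced $g_s(z)$ were therefore the informed verdicts, and at least half the weight at $s$ was wrong. The call is legal, and Lemma 3 gives the bounds on mistakes and queries.

Finally, there are at most $Kn$ experts, each with at most $BL^2$ suspects and a weight of the form $2^{-j}$ with $j\le B$. Each stage enlarges probes by at most $L$ nodes. Every step therefore takes polynomial time, which completes the proof of the theorem. ∎

The learner need not know $d$ and $L$. It can guess 1 for each, and restart whenever it doubles a guess. It doubles its guess for $L$ after a mistake on a larger example, and its guess for $d$ when Lemma 2 would be violated. The counting in Lemma 3 uses only the size of the lessons and the number of stages, so it holds for every guess. A guess that is large enough is never doubled. The bounds grow geometrically from one attempt to the next, so the totals increase by only a constant factor.

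A mistake-bounded learner can pose its current predictor as an equivalence query. This gives the following result for automata.

**Corollary 1.** *Suppose that a deterministic finite automaton is obtained from a known $n$-state automaton by adding, deleting or changing at most $d$ transitions and acceptance flags, counting those of any new states. Then its language can be learned exactly, in polynomial time, from a number of membership and equivalence queries polynomial in $d$, $\log n$ and the length of the longest counterexample. The hypotheses are the weighted predictors of table 1.*

For example, a layered decision diagram that reads $\ell$ variables in order has examples of length $\ell$, but may have $2^{\Omega(\ell)}$ nodes. If it has $2^{O(\ell)}$ nodes and $d$ wrong edges, a number of queries polynomial in $d$ and $\ell$ suffices.

### 5.2. Producing a logical theory

Cohen regarded the loss of logical form as the chief drawback of IA-EBL. On random examples, IA-REV can avoid this loss. The idea is to train until the votes are nearly unanimous, and then to replace each vote by a randomly chosen voter.

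**Theorem 2.** *Let $T_0$ and $T_*$ be as in Theorem 1, and let examples be drawn independently from any distribution on terms with at most $L$ nodes. Given $d$, $L$ and $\epsilon,\delta\in(0,1)$, a polynomial-time variant of IA-REV outputs a deterministic theory that, with probability at least $1-\delta$, has error at most $\epsilon$. The output is obtained by changing sites in a disjoint union of copies of $T_0$. The numbers of examples, membership queries, copies and changed sites are all polynomial in $d$, $L$, $\log n$, $1/\epsilon$ and $1/\delta$.*

**Proof.** Let $\gamma=\epsilon\delta/4$ and $\eta=\gamma/L$. Call an example $x$ *safe* if no call UPDATE$(s,z)$, with $s$ a hub and $z$ a subterm of $x$, would be legal. Safety can be checked with at most $KL$ queries.

The learner draws examples and makes one legal call for each unsafe one. It stops after

$$m=\left\lceil\gamma^{-1}\ln\bigl(2(M+1)/\delta\bigr)\right\rceil$$

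consecutive safe examples. By Lemma 3 it passes through at most $M+1$ states, so it uses at most $m(M+1)$ examples. The probability that it stops in a state where unsafe examples have probability greater than $\gamma$ is at most $(M+1)(1-\gamma)^m\le\delta/2$.

The output is built as follows. For each hub $s$ and each level $j\in\{1,\ldots,L\}$, independently choose an expert $v$ of $s$ with probability proportional to its weight. Make a copy of its draft with fresh predicate names, and let $A_{s,j}$ be the copy of $v$. If $j<L$, replace each hub $h$ in this copy by $A_{h,j+1}$. If $j=L$, delete the clauses that mention a hub.

The union of these copies, with goal $A_{\square,1}$, is a deterministic theory. It has at most $KL$ copies, each changed at no more than $BL^2$ sites.

Fix a safe example $x$. We claim that if $z$ is a subterm of $x$ and $j+|z|\le L+1$, then the truth value of $A_{s,j}(z)$ differs from $s(z)$ with probability at most $\eta|z|$.

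We use induction on $|z|$. The expert chosen for $(s,j)$ has a wrong informed verdict with probability less than $\eta$. Once that expert is fixed, its run applies hubs to fixed, pairwise disjoint proper subterms $z_1,\ldots,z_r$. There are none if $j=L$, since $z$ is then a constant. The choices at later levels are independent of the choice just made. By induction, the probability that some replacement for a hub has the wrong value is at most

$$\eta\sum_i|z_i|\le\eta(|z|-1).$$

If neither kind of error occurs, $A_{s,j}(z)$ has the value $s(z)$. This proves the claim.

A safe example is thus misclassified with probability at most $\eta L=\gamma$. If unsafe examples have probability at most $\gamma$, the expected error of the output is at most $2\gamma=\epsilon\delta/2$. By Markov's inequality, the error then exceeds $\epsilon$ with probability at most $\delta/2$. ∎

### 5.3. The role of the restrictions

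To delimit Theorem 1, we record some simple consequences of the following assumption.

> **Assumption A.** No algorithm running in time polynomial in $r$ and $\ell$ can, for every $r$-state deterministic automaton and every distribution on $\{0,1\}^\ell$, use labeled random strings to predict the label of a new random string with error probability at most $1/10$.

Kearns and Valiant (1994) showed that such a predictor could be used to invert RSA and to factor Blum integers. The assumption already implies that the membership queries cannot be dropped, since an $r$-state automaton differs from the empty theory at no more than $3r$ sites.

**Proposition 1.** *Under Assumption A, there is no constant $\alpha<1$ for which a deterministic polynomial-time learner has a total number of mistakes and queries bounded by*

*(a) $\mathrm{poly}(d,L)\,n^\alpha$, for theories that are deterministic except for one unchanged site with two clauses; or*

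*(b) $\mathrm{poly}(d,\log n)\,L^\alpha$, for deterministic theories.*

**Proof.** Let $D$ be an unknown $r$-state automaton, and assume $\ell\ge2$. Draw $m-1$ labeled strings, and insert the string to be predicted at a uniformly random position. Let $S$ be the set of strings in the resulting sequence.

In each case we construct $T_0$ from $S$ without using labels, and we encode each $x\in S$ as a term $w_x$ that is positive exactly when $D$ accepts $x$. Queries about all other terms will be answered without knowing $D$.

Suppose that, if all $m$ labels were available, the learner's mistakes and queries on the encoded sequence would total at most $m/10$. Our predictor simulates the learner up to the inserted position. It fails only if the learner errs there, or asks earlier about the inserted string when that string occurs nowhere else in the sequence. At most $m/10$ positions have one of these properties. The inserted position is independent of the sequence, so the failure probability is at most $1/10$, contradicting Assumption A.

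(a) Let $w_x=\#(x)$ for a new unary symbol $\#$. The goal $G$ has the two clauses

$$G(\#(X))\leftarrow \mathit{outside}(X),\qquad G(\#(X))\leftarrow \mathit{start}(X).$$

In $T_0$, *outside* accepts exactly the binary strings not in $S$, using a prefix tree with $O(m\ell)$ predicates, and *start* has no clauses. The target adds at most $3r$ clauses so that *start* simulates $D$. The class of every term other than the $w_x$ is known. The learner's cost is at most $\mathrm{poly}(r,\ell)\,m^\alpha$, which is at most $m/10$ for a suitable polynomial $m$.

(b) Let $w_x$ consist of $\ell m$ copies of $x$. For each $i\le\ell$, each state name $b\le r$ and each count $1\le c\le2m$, the theory $T_0$ has an entry predicate $E_{i,b,c}$. From it, $T_0$ reads $c$ copies of any one string $x\in S$ and arrives at an exit predicate $F_{i,b,x_i}$, where $x_i$ is the $i$th bit of $x$. The exits and the goal have no clauses. This takes polynomially many predicates.

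For each $j\in\{1,\ldots,m\}$, define a target using the counts $c_1=j$, $c_\ell=2m-j$, and $c_i=m$ otherwise. Write $b\cdot a$ for the state that $D$ reaches from $b$ on the bit $a$, and $b_0$ for its start state. The target adds these clauses:

- the goal receives copies of the clauses of $E_{1,b_0,c_1}$;
- for $i<\ell$, the exit $F_{i,b,a}$ receives copies of the clauses of $E_{i+1,\,b\cdot a,\,c_{i+1}}$;
- the exit $F_{\ell,b,a}$ accepts the empty string if $b\cdot a$ is accepting.

At most $4r\ell+2$ sites are changed, and all $m$ targets classify each $w_x$ as $D$ classifies $x$. Any other positive term consists of $\ell m$ blocks from $S$ that are not all equal. Its first change of block comes after a number of blocks congruent to $j$ modulo $m$, so it is positive for only one $j$. We answer "no" to every query other than the $w_x$.

The learner's bound is $q=\mathrm{poly}(r,\ell,\log m)\,m^\alpha$. Choose a polynomial $m\ge10$ with $q\le m/10$. If the simulated cost ever exceeded $q$, at most $q+1<m$ queries would have been asked by then. The answers would all be correct for some $j$, contradicting the bound for that target. Hence the cost is at most $m/10$. ∎

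In part (a), no example has more than two explanations, and the target language has an automaton of polynomial size. It can therefore be learned afresh in polynomial time with queries (Angluin, 1987). What a second explanation destroys is the guarantee that the cost will be small compared with the size of the theory.

### 5.4. Summary of results

With membership queries, deterministic monadic theories can be revised in polynomial time at a cost polynomial in $d$, $L$ and $\log n$. The hypothesis is a weighted vote for adversarial examples, and can be a logical theory for random ones. Under Assumption A, the queries and the determinism cannot be dropped, and $L$ cannot be replaced by $\log L$.

## 6. Related work

Mooney (1995) bounded the sample complexity of revision in terms of the syntactic distance between the initial and target theories, without giving an efficient algorithm. Greiner (1999) showed that finding a near-optimal revision is intractable in general.

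The closest line of work is revision with queries, initiated by Sloan and Turán (1999). It seeks query bounds polynomial in the revision distance and polylogarithmic in the size of the problem. Such bounds are known for restricted DNF formulas (Goldsmith et al., 2002), and for parity formulas and read-once formulas under deletions; there are related results for propositional Horn formulas (Goldsmith et al., 2004). Goldsmith et al. (2005) raise the extension to predicate logic and finite automata. Theorem 1 addresses that extension in a model that differs from theirs in two ways: hypotheses need not belong to the class being revised, and the bound may depend on the size of the examples.

In automata learning, the use of a reference model is called adaptive learning (Groce et al., 2002). Ferreira et al. (2022) and Kruger et al. (2024) report substantial experimental savings. The latter authors match states of the unknown machine with states of the reference, which is the closest precedent for our experts. Their worst-case bound is $O(kN^2+kNn+Nn^2+N\log L)$ output queries, for $k$ input symbols, $N$ target states and $n$ reference states. These methods identify the target's states one by one, whereas IA-REV keeps at most $K$ hubs.

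Several ingredients of IA-REV are borrowed. The table of probes and tests is Angluin's (1987) observation table. The vote is the weighted majority algorithm of Littlestone and Warmuth (1994). Blaming a smallest wrong subgoal follows Shapiro (1983), and the sets added in step 3(b) are conflict sets in the sense of Reiter (1987) and de Kleer and Williams (1987). The stopping rule in Theorem 2 is standard (Angluin, 1988). Proposition 1 follows Angluin and Kharitonov (1995) in proving hardness by making membership queries uninformative.

The contribution here is the use of witnesses in Lemma 1, which bounds the errors of the correct expert independently of the number of hubs and without queries of its own. That independence is what allows the set of hubs to grow only additively from one stage to the next.

## 7. Conclusions

This article has carried the most attractive property of IA-EBL, its weak dependence on the size of the initial theory, from specialization to general revision for deterministic monadic Horn theories. The price is the use of membership queries and a polynomial dependence on the size of the examples. Like IA-EBL, the algorithm predicts without committing to a diagnosis, and its drafts need not agree about which clauses are wrong.

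The results are theoretical. The polynomials have high degree, so they improve on learning afresh only when the theory is much larger than the examples and the number of errors. We do not know whether the number of mistakes, as distinct from queries, can be made polylogarithmic in $L$. Nor do we know whether an exactly correct logical theory can be recovered within the same query bounds.

## References

Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation, 75*, 87–106.

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319–342.

Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences, 50*, 336–355.

Cohen, W.W. (1994). Incremental abductive EBL. *Machine Learning, 15*, 5–24.

de Kleer, J., & Williams, B.C. (1987). Diagnosing multiple faults. *Artificial Intelligence, 32*, 97–130.

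Ferreira, T., van Heerdt, G., & Silva, A. (2022). Tree-based adaptive model learning. arXiv:2209.00122.

Goldsmith, J., Sloan, R.H., & Turán, G. (2002). Theory revision with queries: DNF formulas. *Machine Learning, 47*, 257–295.

Goldsmith, J., Sloan, R.H., Szörényi, B., & Turán, G. (2004). Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence, 156*, 139–176.

Goldsmith, J., Sloan, R.H., Szörényi, B., & Turán, G. (2005). Theory revision with queries: Results and problems. In *Proceedings of the Workshop on Learning with Logics and Logics for Learning*.

Greiner, R. (1999). The complexity of theory revision. *Artificial Intelligence, 107*, 175–217.

Groce, A., Peled, D., & Yannakakis, M. (2002). Adaptive model checking. In *Tools and Algorithms for the Construction and Analysis of Systems*, LNCS 2280 (pp. 357–370). Springer.

Kearns, M., & Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM, 41*, 67–95.

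Kruger, L., Junges, S., & Rot, J. (2024). State matching and multiple references in adaptive active automata learning. arXiv:2406.19714.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*, 285–318.

Littlestone, N., & Warmuth, M.K. (1994). The weighted majority algorithm. *Information and Computation, 108*, 212–261.

Mooney, R.J. (1995). A preliminary PAC analysis of theory revision. In *Computational Learning Theory and Natural Learning Systems*, Vol. 3. MIT Press.

Reiter, R. (1987). A theory of diagnosis from first principles. *Artificial Intelligence, 32*, 57–95.

Shapiro, E.Y. (1983). *Algorithmic program debugging*. MIT Press.

Sloan, R.H., & Turán, G. (1999). On theory revision with queries. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory* (pp. 41–52). ACM.

Yardeni, E., & Shapiro, E. (1991). A type system for logic programs. *Journal of Logic Programming, 10*, 125–153.
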